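# Monotone mean–variance portfolios and exponential utility in markets with many independent risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a link between monotone mean–variance portfolios and exponential utility. Consider a one-period market driven by independent, uniformly bounded and uniformly nondegenerate risks, whose total reward does not vanish. The two criteria then select the same risky mix up to an error of order $\varepsilon$, where $\varepsilon^2$ is a Herfindahl index of the exponential portfolio. This order is optimal, whereas the Markowitz mix can stay at a fixed distance. The bound extends to differentiable utilities that satisfy the standard existence conditions and a doubling condition on losses and, if they are bounded above, to the associated divergence preferences. Under a uniform Cramér condition we also determine the leverage and value of the monotone mean–variance portfolio.

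*Keywords:* Monotone mean–variance preferences; Truncated quadratic utility; Exponential utility; Divergence preferences; Fund separation; Diversification

## 1. Introduction

This paper starts from the link, found by Černý et al. (2012), between two monotone corrections of mean–variance analysis. One is the truncated quadratic utility of Černý (2003). The other is the monotone mean–variance criterion of Maccheroni et al. (2009), which belongs to the divergence preferences of Maccheroni et al. (2006). The two corrections select the same mix of risky assets. More generally, for each exponent $\gamma$, monotone HARA utility and the corresponding divergence preferences select the same mix.

That result does not compare different exponents, but its numerical illustration suggests a comparison. In the market closest to arbitrage in Table 1 of Černý et al. (2012), the ratio of the third position to the first is $0.215$, $0.218$ and $0.218$ for $\gamma=-1,-2,-3$. For the Markowitz portfolio it is $0.266$. Is there a portfolio on which monotone investors come to agree? We answer this question for well-diversified markets.

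To see what one might expect, recall the classical case of independent excess returns $X_1,\dots,X_n$. A mean–variance investor holds $E(X_j)/\mathrm{Var}(X_j)$ in asset $j$. A diversified payoff is nearly normal, and with normal returns monotonization leaves the mix unchanged. It is tempting to conclude that diversification makes monotonization irrelevant.

This conclusion is false. Section 3 exhibits two assets for which the Markowitz and monotone portfolios are both equally weighted. As independent copies of the pair are added, the Markowitz mix stays at $50:50$, while the monotone mix tends to approximately $69:31$. The limit is the mix of the portfolio $a$ that maximizes expected *exponential* utility.

A formal calculation indicates why. Put $S=aX$ and let $Q$ have density proportional to $e^{-S}$. Then $S$ has mean zero under $Q$. If its variance is large, its law should be nearly flat around the origin. The truncated quadratic loss $E\big(((1-kS)^+)^2\big)$ of the portfolio $ka$ should then be nearly proportional to

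$$\int_{\mathbb R}((1-ks)^+)^2e^s\,ds=2k^2e^{1/k}, \tag{1.1}$$

which is smallest at $k=1/2$. This calculation concerns a single direction. The difficulty is to exclude all other directions, uniformly in the dimension.

Our main result, Theorem 1, does so for independent, uniformly bounded and nondegenerate risks. It identifies the mix for every $\gamma<0$ and, under a Cramér condition, the leverage and the value. Theorem 10 shows that the conclusion about the mix does not need the HARA form. In these markets the link of Černý et al. (2012) thus holds approximately for a nonparametric class of preferences, and a single fund serves the whole class.

Černý (2020) and Černý et al. (2025) extend monotone mean–variance analysis to dynamic trading. The latter paper solves the case of returns that are independent over time and determines when mean–variance efficient portfolios remain efficient after monotonization. Černý et al. (2026) treat the representation of divergence preferences in full generality. Our risks are held simultaneously, so dynamic programming does not decompose the problem. Exact fund separation requires special utilities (Cass and Stiglitz, 1970) or distributions (Ross, 1978). Its familiar approximate versions lead to mean–variance for small risks (Samuelson, 1970) and to power utility for long horizons (see Guasoni et al., 2014).

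The closest earlier idea is due to Stutzer (2000). With a fixed number of assets, the portfolio maximizing the long-run decay rate of the shortfall probability is an exponential utility portfolio. Hellwig (1995) uses large deviations to rank large compounds of given gambles, and Glasserman (2005) uses exponential tilting to approximate risk contributions in given portfolios. We control the maximizer of a fixed preference over arbitrarily many heterogeneous positions, with a nonasymptotic bound of optimal order. The proofs draw on the tilting method of Bahadur and Ranga Rao (1960), the idea behind conditional limit theorems (Zabell, 1980; Csiszár, 1984), and the inequality of Hansen and Jagannathan (1991).

## 2. Main result

Let $X=(X_1,\dots,X_n)\in L^\infty(P)^N$ be a vector of excess returns divided into *sectors* $X_j$. Each sector is a random vector whose components may be dependent. Portfolios $\alpha=(\alpha_1,\dots,\alpha_n)$ range over a closed convex cone $K\subseteq\mathbb R^N$, and $|\cdot|$ is the Euclidean norm. Set

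$$\Lambda(\theta)=\ln E(e^{-\theta X}),\qquad dP_\theta=e^{-\theta X-\Lambda(\theta)}dP,$$

and write $E_\theta$ for expectation under $P_\theta$. The *exponential portfolio* $a$ is the minimizer of $\Lambda$ on $K$. Fix $\delta\in(0,1)$.

**Assumption 1.**

(a) The sectors are independent, $|X_j|\le1$, and $P(uX_j\ge\delta)\ge\delta$ for every $j$ and every unit vector $u$.

(b) $|a|\ge\delta$, and $|a_j|\le\delta^{-2}$ for every $j$.

Part (a) is a uniform no-arbitrage condition. It makes $\Lambda$ strictly convex and gives $\ln E(e^{-\theta_jX_j})\ge\delta|\theta_j|+\ln\delta$, so $a$ exists and is unique. If $K=\mathbb R^N$ or $K=\mathbb R^N_+$, then $a$ is computed sector by sector and the bound on $|a_j|$ is automatic.

Other cones accommodate factor models. If the traded returns are linear combinations of independent shocks, take $X$ to be the shocks and $K$ the attainable exposures.

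The second assumption is used only where indicated. It holds for some $\delta$ if the sectors are drawn from finitely many laws, each with a nonzero absolutely continuous part.

**Assumption 2.** $|E(e^{iuX_j})|\le1-\delta$ for every $j$ and all $|u|\ge1$.

Define

$$H=-\Lambda(a),\qquad V=\mathrm{Var}_{P_a}(aX),\qquad \varepsilon^2=\sum_{j=1}^n\left(\frac{|a_j|^2}{|a|^2}\right)^2. \tag{2.1}$$

Both $H$ and $V$ are comparable to $|a|^2$, with constants depending only on $\delta$. The Herfindahl index $\varepsilon^2$ measures concentration. It equals $1/n$ when all sector positions have the same size, and it always satisfies $\varepsilon|a|\le\max_j|a_j|\le\delta^{-2}$.

For $\gamma\in(-\infty,0)$, put $q=1-\gamma$ and $\ell(x)=((1+x/\gamma)^+)^q$. The monotone HARA utility and its two preference functionals are

$$f_\gamma=\frac{\ell-1}{1/\gamma-1},\qquad F_\gamma(Y)=E(f_\gamma(Y)),\qquad \Phi_\gamma(Y)=\max_{\eta\in\mathbb R}\{\eta+F_\gamma(Y-\eta)\}.$$

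The case $\gamma=-1$ gives truncated quadratic utility and monotone mean–variance preferences.

Let $\hat\alpha_\gamma$ and $\hat\beta_\gamma$ denote maximizers of $F_\gamma(\alpha X)$ and $\Phi_\gamma(\beta X)$ on $K$. Put $L_\gamma=E(\ell(\hat\alpha_\gamma X))$ and $\hat\Phi_\gamma=\Phi_\gamma(\hat\beta_\gamma X)$. Theorem 1 of Černý et al. (2012) states that

$$\hat\beta_\gamma=L_\gamma^{1/\gamma}\hat\alpha_\gamma,\qquad \hat\Phi_\gamma=\frac{\gamma^2}{1-\gamma}\big(L_\gamma^{1/\gamma}-1\big), \tag{2.2}$$

where the first equality relates sets of maximizers. The theorem is stated there without constraints. It extends to $K$ by application to each ray, because the second expression is decreasing in $L_\gamma$. It therefore suffices to determine $\hat\alpha_\gamma$ and $L_\gamma$.

Finally, let $W$ be standard normal. Denote by $k_\gamma(V)$ and $G_\gamma(V)$ the minimizer and the minimum in the scalar problem

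$$\min_{k>0}E\big(\ell(k(V+\sqrt V\,W))\big), \tag{2.3}$$

which is studied in Appendix A.

**Theorem 1.** *Let $\gamma\in(-\infty,0)$. There are $C,\varepsilon_0>0$, depending only on $\gamma$ and $\delta$, such that the following holds for every maximizer whenever Assumption 1 is satisfied and $\varepsilon\le\varepsilon_0$.*

*(i) The risky mix and the optimal value satisfy*

$$\left|\frac{\hat\alpha_\gamma}{|\hat\alpha_\gamma|}-\frac a{|a|}\right|\le C\varepsilon,\qquad \frac1C\le e^H\sqrt V\,L_\gamma\le C.$$

*(ii) If Assumption 2 also holds, then*

$$|\hat\alpha_\gamma-k_\gamma(V)a|\le C\varepsilon,\qquad \left|\frac{L_\gamma}{e^{V/2-H}G_\gamma(V)}-1\right|\le\frac{C\varepsilon}{|a|}.$$

For $n$ independent copies of one sector, the error in the mix in (i) is $O(n^{-1/2})$, and the relative errors in (ii) are $O(n^{-1})$. Example 12 shows that the order in (i) cannot be improved and that (ii) fails without Assumption 2.

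As $V\to\infty$, the market approaches arbitrage, $\varepsilon$ tends to zero automatically, and the formulas become explicit.

**Corollary 2.** *Under Assumptions 1 and 2 with $\delta$ and $\gamma<0$ fixed, as $V\to\infty$,*

$$\Big|\hat\alpha_\gamma-\frac{\gamma}{\gamma-1}a\Big|=O(V^{-1/2}),\qquad L_\gamma=\Gamma(q+1)\Big(\frac eq\Big)^q\frac{e^{-H}}{\sqrt{2\pi V}}\big(1+O(V^{-1})\big).$$

For $\gamma=-1$, the truncated quadratic investor asymptotically holds half of the exponential portfolio, as (1.1) suggested. By (2.2),

$$\hat\beta_{-1}=e^{H-2}\sqrt{2\pi V}\,\big(a+O(V^{-1/2})\big),\qquad \hat\Phi_{-1}=e^{H-2}\sqrt{2\pi V}\,\big(1+O(V^{-1})\big).$$

In a replicated market, any other fixed mix earns an exponentially small fraction of the optimal value.

**Corollary 3.** *Let $K=\mathbb R^N$, and let the sectors be $n$ copies of a fixed $X_1$ that satisfy Assumption 1(a), with $E(X_1)\ne0$. For $w$ with $E(wX_1)>0$, set*

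$$r(w)=\min_{t>0}\ln E(e^{-twX_1})-\ln E(e^{-a_1X_1}).$$

*For large $n$, the best monotone mean–variance value over multiples of $(w,\dots,w)$ lies between two positive constant multiples of $e^{-nr(w)}\hat\Phi_{-1}$. Moreover, $r(w)>0$ unless $w$ is proportional to $a_1$.*

## 3. Numerical example

Let each of $n$ independent sectors contain two independent assets:

- asset A returns $24\%$ with probability $1/5$ and $-1\%$ otherwise;
- asset B returns $-16\%$ with probability $1/5$ and $9\%$ otherwise.

Both have mean $4\%$ and standard deviation $10\%$, so the Markowitz portfolio is equally weighted for every $n$. The exponential positions are $4\ln6$ in A and $4\ln(9/4)$ in B.

By symmetry, the truncated quadratic problem has two unknowns. Its first-order conditions are linear once the states below the bliss point are identified. Table 1 gives the solutions.

**Table 1.** Truncated quadratic positions per asset. The last row also applies to monotone mean–variance preferences.

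| $n$ | 1 | 2 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|
| Maximal Sharpe ratio | 0.57 | 0.80 | 1.13 | 1.60 | 2.26 | |
| Position in A | 3.03 | 3.80 | 3.42 | 3.54 | 3.65 | |
| Position in B | 3.03 | 2.87 | 2.35 | 2.08 | 1.94 | |
| Share of A | 0.50 | 0.57 | 0.59 | 0.63 | 0.65 | 0.69 |

The limiting share is $\ln 6/\ln(27/2)$, by Theorem 1(i). Three features stand out:

1. monotonization has no effect when $n=1$, so the whole departure from Markowitz comes from diversification;
2. about half of the departure is present at a Sharpe ratio of $1.13$;
3. by Corollary 3, the optimally levered Markowitz portfolio earns a fraction of order $e^{-rn}$ of the attainable monotone mean–variance value, with $r\approx0.02$.

## 4. Optimal portfolios in a general framework

We now prove the result on the risky mix for a wider class of preferences. Assumption 1 is in force. Positive constants $c,C$ may change from line to line. They depend only on $\delta$ and, where these appear, on $\gamma$ or the doubling constant $D$ below. "Small $\varepsilon$" means $\varepsilon$ below a threshold with the same dependence.

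### 4.1. Results from probability theory

We use the Berry–Esseen inequality (Petrov, 1975, Chapter V).

**Theorem 4.** *There is an absolute constant $C_0$ such that, for independent, bounded, centered $Y_j$ with $v=\sum_jE(Y_j^2)>0$,*

$$\sup_s\Big|P\Big(\sum_jY_j\le s\Big)-P(\sqrt v\,W\le s)\Big|\le C_0v^{-3/2}\sum_jE|Y_j|^3.$$

Put

$$\sigma=|a|\ge\delta,\qquad b=\varepsilon\sigma\le\delta^{-2},\qquad \mathcal B=\{\theta:|\theta-a|\le\sqrt\varepsilon\,\sigma\}.$$

In the next two lemmas, $\theta\in\mathcal B$, $\tau\in[0,1]$ and $Q=P_{\tau\theta}$. We write $\bar X=X-E_Q(X)$, $\bar S=\theta\bar X$ and $v=E_Q(\bar S^2)$. A payoff $U=u\bar X$ is a *residual* under $Q$ if $E_Q(U\bar S)=0$.

**Lemma 5.** *For small $\varepsilon$:*

*(i) $c\sigma^2\le v\le4\sigma^2$, $Q(\bar S\le0)\ge1/4$, and $Q(s<\bar S\le s+1)\le C/\sigma$ for all $s$;*

*(ii) $E_Q(e^{\bar S};\bar S\le-1)\ge c/\sigma$;*

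*(iii) $|E_Q(Ue^{t(\bar S-s)};\bar S\le s)|\le C|u|\varepsilon$ for every residual $U$, every $s\in\mathbb R$ and every $t\ge0$.*

For a continuous integrable $g:\mathbb R\to\mathbb R$ with Fourier transform $\hat g$, put

$$\|g\|_*=\int(1+|s|)|g(s)|\,ds+\int|\hat g(\xi)|\,d\xi.$$

**Lemma 6.** *Under Assumption 2, for small $\varepsilon$ and every residual $U$,*

$$|E_Q(g(\bar S))-E(g(\sqrt v\,W))|\le C\|g\|_*\frac{\varepsilon}{\sigma^2},\qquad |E_Q(Ug(\bar S))|\le C\|g\|_*|u|\frac\varepsilon\sigma.$$

### 4.2. Preferences

**Definition 7.** The class $\mathcal D$ consists of the concave, nondecreasing, differentiable functions $f:\mathbb R\to\mathbb R$ such that $f'(0)>0$, $f'(\infty)/f'(-\infty)=0$ and, for some $D\geq1$,

$$f'(-2x)\le Df'(-x)\quad\text{for all }x\ge0. \tag{4.1}$$

The subclass $\mathcal D_0$ is defined by the further requirements $f(0)=0$, $f'(0)=1$, $f'(-\infty)=\infty$ and $\sup f<\infty$.

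For example, $f_\gamma\in\mathcal D_0$ for $\gamma<0$, with $D=2^{-\gamma}$. Neither class requires a bliss point or convergence to a power function.

For $f\in\mathcal D$, let $F(Y)=E(f(Y))$. For $f\in\mathcal D_0$ with concave conjugate $f^*$, let

$$\Phi(Y)=\inf_{Z\in L^1_+,\,E(Z)=1}E(ZY-f^*(Z))=\max_{\eta\in\mathbb R}\{\eta+F(Y-\eta)\}. \tag{4.2}$$

The second equality is due to Ben-Tal and Teboulle (2007); see Černý et al. (2012, Theorem 7). Propositions 8 and 10 of the latter paper give, for $Y\in L^\infty$,

$$\lim_{\lambda\to\infty}\frac{F(\lambda Y)}\lambda=f'(\infty)E(Y^+)-f'(-\infty)E(Y^-),\qquad \lim_{\lambda\to\infty}\frac{\Phi(\lambda Y)}\lambda=\operatorname{ess\,inf}Y.$$

Both limits are negative for $Y=\alpha X$ with $\alpha\ne0$. Both criteria therefore have compact upper level sets in $\mathbb R^N$ and attain their maxima on every closed cone.

**Lemma 8.** *Let $f\in\mathcal D_0$. Every maximizer of $\Phi(\beta X)$ on $K$ maximizes $E(f(x_0+\beta X))$ on $K$ for some $x_0$ such that $f(x_0+\cdot)\in\mathcal D$, with a doubling constant depending only on $f$.*

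### 4.3. Portfolio selection problems

Call $\theta\in\mathcal B$ *balanced* if $E_\theta(\theta X)=0$. Since $K$ is a cone, $a$ is balanced. The key estimate compares two investors who hold the same fund, each at her own optimal scale. It says that they assign nearly the same prices to all assets.

**Proposition 9.** *Let $\varepsilon$ be small, $\theta$ balanced and $S=\theta X$. Let $f\in\mathcal D$ and $k>0$, and suppose that $Z=f'(kS)/E(f'(kS))$ satisfies $E(ZS)=0$. Then*

$$E(Z^2)\le C\sigma e^{-\Lambda(\theta)},\qquad |E(ZX)-E_\theta(X)|\le Cb.$$

The constants do not depend on $k$. This allows us to locate the optimal mix without knowing the leverage.

**Theorem 10.** *Suppose Assumption 1 holds.*

*(i) If $f\in\mathcal D$, every maximizer $\hat\alpha$ of $F(\alpha X)$ on $K$ is nonzero and satisfies*

$$\left|\frac{\hat\alpha}{|\hat\alpha|}-\frac a{|a|}\right|\le C\varepsilon,$$

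*where $C$ depends only on $\delta$ and $D$.*

*(ii) If $f\in\mathcal D_0$, the same holds for every maximizer of $\Phi(\beta X)$ on $K$, with $C$ depending only on $\delta$ and $f$.*

## 5. Final remarks

In the markets considered here, diversification leads a wide class of investors to the exponential mix. Under Assumption 2 and without constraints, the monotone mean–variance portfolio can be computed, to the accuracy of Theorem 1(ii), from one exponential problem per sector and the scalar problem (2.3).

Some restriction on losses is indispensable. The conclusion fails for every HARA exponent $\gamma\in(0,\infty)$ (Example 13). It can also fail when marginal utility grows like $\exp(|x|^\rho)$, however small $\rho>0$ is (Example 14), whereas (4.1) allows growth like any power. We do not claim that (4.1) is necessary, since exponential utility itself violates it.

The proofs use independence across sectors and bounded returns. They do not cover common volatility shocks, or the three-asset lognormal market of Černý et al. (2012) that prompted the question.

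## Appendix A. The Gaussian problem

For $k>0$ and $y\ge0$, define

$$R(k,y)=\int_{\mathbb R}\ell(ks)e^{s-ys^2/2}\,ds.$$

The objective in (2.3) equals $e^{-V/2}R(k,1/V)/\sqrt{2\pi V}$.

**Lemma 11.** *The function $R$ is positive and smooth on $(0,\infty)\times[0,\infty)$, with $\partial_k^2R>0$. It has a unique minimizer $k^*(y)$ in $k$, which is locally Lipschitz on $[0,\infty)$. Moreover,*

$$k^*(0)=\frac\gamma{\gamma-1},\qquad R(k^*(0),0)=\Gamma(q+1)(e/q)^q.$$

*Proof.* With $m=-\gamma/k$,

$$R(k,y)=m^{-q}\int_0^\infty x^qe^{m-x-y(m-x)^2/2}\,dx,$$

which gives smoothness. Also $\partial_k^2R=\int s^2\ell''(ks)e^{s-ys^2/2}ds>0$, and $R\to\infty$ as $k\to\infty$. As $k\downarrow0$, monotone convergence gives

$$\partial_kR\to\ell'(0)\int se^{s-ys^2/2}ds\in[-\infty,0).$$

Hence there is a unique minimizer, and the implicit function theorem gives its regularity. Finally, $R(k,0)=\Gamma(q+1)e^mm^{-q}$ is smallest at $m=q$. □

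Thus $k_\gamma(V)=k^*(1/V)$. For $\gamma=-1$, let $\mathcal N$ be the normal distribution function and write $1/k=V+d\sqrt V$. The first-order condition becomes $\mathcal N(d)=\sqrt V(\mathcal N'(d)+d\,\mathcal N(d))$, and at its solution $G_{-1}(V)=k\,\mathcal N(d)$.

## Appendix B. Proofs and related analysis

The sectors remain independent under $P_\theta$, and the law of $X_j$ has density at least $e^{-2|\theta_j|}$ with respect to its law under $P$. Assumption 1(a) gives $\mathrm{Var}(uX_j)\ge\delta^3|u|^2$. Hence

$$e^{-2|\theta_j|}\delta^3|u|^2\le\mathrm{Var}_{P_\theta}(uX_j)\le|u|^2. \tag{B.1}$$

**Proof of Lemma 5.** *Preliminary bounds.* For $\theta\in\mathcal B$ and $\varepsilon\le1/4$, the triangle and Cauchy–Schwarz inequalities give

$$\frac\sigma2\le|\theta|\le2\sigma,\qquad \sum_j|\theta_j|^4\le16\varepsilon^2\sigma^4,\qquad \sum_j|\theta_j|^3\le8\varepsilon\sigma^3. \tag{B.2}$$

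Let $J=\{j:|\theta_j|\le16b\}$. By (B.2), $\sum_{j\notin J}|\theta_j|^2\le\sigma^2/16$, so $\sum_{j\in J}|\theta_j|^2\ge3\sigma^2/16$. Each term of the last sum is at most $256\varepsilon^2\sigma^2$. For small $\varepsilon$ we can therefore split $J$ into $J_1$ and $J_2$, each contributing at least $\sigma^2/16$ even after any two indices are deleted.

Put $\xi_0=1/(16b)$ and $\varphi_j(\xi)=E_Q(e^{i\xi\theta_j\bar X_j})$. With $X_j'$ an independent copy of $X_j$,

$$1-|\varphi_j(\xi)|^2=E_Q\big(1-\cos(\xi\theta_j(X_j-X_j'))\big). \tag{B.3}$$

Since $1-\cos x\ge x^2/4$ for $|x|\le2$, and $b\le\delta^{-2}$, (B.1) yields

$$|\varphi_j(\xi)|\le e^{-c\xi^2|\theta_j|^2}\qquad(j\in J,\ |\xi\theta_j|\le1).$$

Consequently, for $|\xi|\le\xi_0$, any product of all but at most two of the $|\varphi_j|$ is bounded by $e^{-c\sigma^2\xi^2}$.

Let $\psi_j=E_Q(\bar X_je^{i\xi\theta_j\bar X_j})$ and $\Sigma_j=\mathrm{Cov}_Q(X_j)$. Taylor's formula gives, for all $\xi$,

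$$|\psi_j|\le C|\xi\theta_j|,\qquad |\psi_j-i\xi\varphi_j\Sigma_j\theta_j|\le C\xi^2|\theta_j|^2.$$

Let $U$ be a residual with $|u|\le1$. In the identity

$$E_Q(Ue^{i\xi\bar S})=\sum_j(u_j\psi_j)\prod_{l\ne j}\varphi_l,$$

the terms $i\xi\varphi_j\Sigma_j\theta_j$ contribute $i\xi E_Q(U\bar S)\prod_l\varphi_l=0$. Since $\sum_j|u_j||\theta_j|^2\le4\varepsilon\sigma^2$, we obtain

$$|E_Q(Ue^{i\xi\bar S})|\le C\varepsilon\sigma^2\xi^2e^{-c\sigma^2\xi^2}\qquad(|\xi|\le\xi_0). \tag{B.4}$$

Expanding $U^2$ into diagonal and off-diagonal terms similarly gives

$$|E_Q((1+U^2)e^{i\xi\bar S})|\le C(1+\sigma^2\xi^2)e^{-c\sigma^2\xi^2}\qquad(|\xi|\le\xi_0). \tag{B.5}$$

(i) The variance bounds follow from (B.1) and the choice of $J$. By Theorem 4 and (B.2), the distribution functions of $\bar S$ and $\sqrt v\,W$ differ by at most $C\varepsilon\le C/\sigma$. The other two claims follow.

(ii) If $\sigma\ge A+1$, the same approximation gives

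$$Q(-A-1<\bar S\le-1)\ge(c_1A-C_1)/\sigma,$$

with $c_1,C_1$ independent of $A>0$. Fix $A=(C_1+1)/c_1$. If instead $\delta\le\sigma<A+1$, the normal probability of this interval is bounded below, and the error $C\varepsilon$ is small. In both cases the probability is at least $c/\sigma$, and $e^{\bar S}\ge e^{-A-1}$ on the event.

(iii) Assume $|u|\le1$. Let $\zeta$ be independent of $X$, with density $\kappa(x)$ proportional to $(\sin(\xi_0x/4)/x)^4$. Its characteristic function vanishes outside $[-\xi_0,\xi_0]$. Moreover, $\kappa\ge c/b$ on $[-b,b]$, and $Q(|\zeta|\ge rb)\le C(1+r)^{-3}$ for $r\ge0$.

Fourier inversion for finite signed measures and (B.4) give

$$|E_Q(U;\bar S+\zeta\le s)|\le C\int_{-\xi_0}^{\xi_0}\frac{|E_Q(Ue^{i\xi\bar S})|}{|\xi|}\,d\xi\le C\varepsilon.$$

Inversion and (B.5) give, for every $x$,

$$E_Q(|U|;|\bar S-x|\le b)\le Cb\,E_Q\big((1+U^2)\kappa(\bar S-x)\big)\le Cb/\sigma=C\varepsilon.$$

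The events $\{\bar S\le s\}$ and $\{\bar S+\zeta\le s\}$ differ only where $|\zeta|\ge|\bar S-s|$. Splitting the range of $\bar S$ into intervals of length $b$, we see that removing $\zeta$ costs at most $C\varepsilon\sum_{r\ge0}(1+r)^{-3}$. This proves the case $t=0$. The general case follows from

$$e^{t(x-s)}1_{\{x\le s\}}=1_{\{x\le s\}}-\int_{-\infty}^ste^{t(r-s)}1_{\{x\le r\}}\,dr.\qquad\square$$

**Proof of Lemma 6.** Keep the preceding notation and assume $|u|\le1$.

*High frequencies.* For $j\in J$, the right-hand side of (B.3) is at least a constant times its counterpart under $P$. Assumption 2 thus gives

$$|\varphi_j(\xi)|\le\exp(-c\min\{1,\xi^2|\theta_j|^2\})\quad\text{for all }\xi.$$

For $|\xi|\ge\xi_0$, the products of the $|\varphi_j|$ over $J_1$ and over $J_2$ are therefore at most $e^{-c/\varepsilon^2}$.

Write $U=U_1+U_2$, where $U_1$ collects the sectors in $J_1$. Then $U_1$ does not involve $J_2$, $U_2$ does not involve $J_1$, and $E_Q|U_i|\le1$. By independence, for $|\xi|\ge\xi_0$,

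$$|E_Q(Ue^{i\xi\bar S})|+|E_Q(e^{i\xi\bar S})|+e^{-v\xi^2/2}\le Ce^{-c/\varepsilon^2}\le C\varepsilon^3\le C\varepsilon/\sigma^2. \tag{B.6}$$

Fourier inversion, (B.4) and (B.6) prove the second assertion.

*Low frequencies.* Let $e_j=\exp(-\xi^2\theta_j\Sigma_j\theta_j/2)$. These factors satisfy the same product bounds as the $\varphi_j$, and

$$|\mathrm{Re}(\varphi_j-e_j)|\le C|\xi\theta_j|^4,\qquad |\mathrm{Im}\,\varphi_j|\le C|\xi\theta_j|^3.$$

Put

$$\Psi=\prod_j\varphi_j-\prod_je_j=\sum_j(\varphi_j-e_j)\prod_{l<j}\varphi_l\prod_{l>j}e_l.$$

Apply $|\mathrm{Im}(zw)|\le|\mathrm{Im}\,z||w|+|z||\mathrm{Im}\,w|$ repeatedly and use (B.2). For $|\xi|\le\xi_0$ this gives

$$|\mathrm{Im}\,\Psi|\le C\varepsilon|\sigma\xi|^3e^{-c\sigma^2\xi^2},\qquad |\mathrm{Re}\,\Psi|\le C\varepsilon^2(|\sigma\xi|^4+|\sigma\xi|^6)e^{-c\sigma^2\xi^2}.$$

The difference in the first assertion equals $(2\pi)^{-1}\int\mathrm{Re}(\hat g\Psi)\,d\xi$. Since $g$ is real, $|\mathrm{Re}\,\hat g|\le\|g\|_*$ and $|\mathrm{Im}\,\hat g(\xi)|\le|\xi|\|g\|_*$. Low frequencies therefore contribute at most

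$$C\|g\|_*(\varepsilon^2/\sigma+\varepsilon/\sigma^2)\le C\|g\|_*\varepsilon/\sigma^2.$$

High frequencies are covered by (B.6). □

**Proof of Lemma 8.** Let $\hat\beta$ be a maximizer, let $\hat\eta$ attain the maximum in (4.2) for $Y=\hat\beta X$, and put $x_0=-\hat\eta$. Joint optimality shows that $\hat\beta$ maximizes $E(f(x_0+\beta X))$. With $M=\sup f$, we have $0\le\Phi(\hat\beta X)\le M-x_0$, so $x_0\le M$.

We claim that $f'(M)>0$. Otherwise $f(M)=M$. As $f(0)=0$ and $f'\le1$ on $[0,M]$, continuity of $f'$ would force $f'(M)=1$, a contradiction. Hence $f'(x_0)>0$.

It remains to bound $f'(x_0-2x)/f'(x_0-x)$ for $x\ge0$.

- If $x_0\le0$, then $f'(x_0-2x)\le f'(2(x_0-x))\le Df'(x_0-x)$.
- If $x_0>0$ and $x\ge2M$, then $f'(x_0-2x)\le D^2f'(-x/2)\le D^2f'(x_0-x)$.
- If $x_0>0$ and $x<2M$, the ratio is at most $f'(-4M)/f'(M)$. □

**Proof of Proposition 9.** Put $\omega=e^{\Lambda(\theta)}/\sigma$. Since $dP=e^{\Lambda(\theta)+S}dP_\theta$, Lemma 5(i) and (ii) imply, for fixed $r\ge0$ and $s\in\mathbb R$,

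$$P(S\le-1)\ge c\,\omega,\qquad E((1+|S|)^r;S\le s)\le C_{r,s}\,\omega. \tag{B.7}$$

*Step 1: moments.* Let $h(s)=f'(ks)/f'(-k)$ and $p=\log_2D$. The function $h$ is continuous, nonnegative and nonincreasing, with $h(-1)=1$. By (4.1), $h(s)\le D(1+s^-)^p$. Thus (B.7) gives

$$E(h(S))\ge c\,\omega,\qquad Z\le C(1+S^-)^p/\omega,\qquad E(Z(1+S^-)^r)\le C_r.$$

The last two bounds yield $E(Z^2)\le C/\omega$, which is the first assertion. Since $E(ZS)=0$, we also have

$$E(ZS^+)=E(ZS^-)\le C. \tag{B.8}$$

*Step 2: reduction to residuals.* Given a unit vector $u_0$, put $u=u_0-\rho\theta$, where $\rho$ is the regression coefficient of $u_0X$ on $S$ under $P_\theta$. By (B.1) and Lemma 5(i), $|\rho|\le C/\sigma$, so $|u|\le C$. The payoff $U=u(X-E_\theta(X))$ is a residual, and $E(ZU)=u_0(E(ZX)-E_\theta(X))$. Therefore

$$|E(ZX)-E_\theta(X)|\le C\sup|E(ZU)|, \tag{B.9}$$

where the supremum is over residuals under $P_\theta$ with $|u|\le1$. Fix such a residual $U$. By Lemma 5(iii),

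$$|E(U;S\le s)|\le Cb\,\omega e^s\qquad(s\in\mathbb R). \tag{B.10}$$

*Step 3: positive thresholds.* We show that

$$|E(U\mid S\le s)|\le C\varepsilon\big(\sigma+E(S^+\mid S\le s)\big)\qquad(0\le s\le\infty). \tag{B.11}$$

For $\tau\in[0,1]$, let $M(\tau)=E_{\tau\theta}(S)$ and $\mu(\tau)=E_{\tau\theta}(U)$. We have $M(1)=0$ and $M'\le-c\sigma^2$. Also $\mu(1)=\mu'(1)=0$. The second derivative $\mu''$ is a joint third cumulant, which is additive over sectors. Hence

$$|\mu''|\le C\sum_j|u_j||\theta_j|^2\le C\varepsilon\sigma^2.$$

It follows that $|\mu'(\tau)|\le C\varepsilon\sigma^2$ and $|\mu(\tau)|\le C\varepsilon\sigma^2(1-\tau)\le C\varepsilon M(\tau)$.

Choose $\tau$ with $M(\tau)=\min\{s,M(0)\}$, and let $Q=P_{\tau\theta}$ and $\bar S=S-M(\tau)$. Regression under $Q$ gives

$$U=\mu(\tau)+\rho'\bar S+U',\qquad |\rho'|=|\mu'(\tau)|/\mathrm{Var}_Q(S)\le C\varepsilon.$$

Here $U'$ is a residual under $Q$ whose coefficient vector has norm at most $1+Cb\le C$. We claim that

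$$|E(U'\mid S\le s)|\le C\varepsilon\sigma,\qquad E(|\bar S|\mid S\le s)\le C\sigma. \tag{B.12}$$

If $s\le M(0)$, the conditional law has $Q$-density proportional to $e^{\tau\bar S}1_{\{\bar S\le0\}}$. The normalizing constant is at least $c/\sigma$ by Lemma 5(ii), so Lemma 5(iii) gives the first bound. Since $|x|$ and $e^{\tau x}$ are oppositely ordered on $x\le0$, the second conditional expectation is at most $E_Q(|\bar S|\mid\bar S\le0)\le C\sigma$.

If $s>M(0)$, then $Q=P$ and the conditioning event has probability at least $1/4$. Both bounds again follow from Lemma 5.

Finally, (B.12) gives $M(\tau)\le E(S^+\mid S\le s)+C\sigma$. Substituting these estimates into the decomposition of $U$ proves (B.11).

*Step 4: integration.* Write $h(x)=\nu([x,\infty])$ for a positive measure $\nu$ on $(-\infty,\infty]$. The polynomial bound on $h$ gives

$$\int_{s<0}e^s\,\nu(ds)\le\sum_{r\ge0}e^{-r}h(-r-1)\le C.$$

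Integrate (B.10) over $s<0$, and integrate (B.11), multiplied by $P(S\le s)$, over $s\ge0$. This yields

$$|E(Uh(S))|\le Cb\,\omega+C\varepsilon E\big((\sigma+S^+)h(S)\big).$$

Dividing by $E(h(S))\ge c\,\omega$ and using (B.8), we obtain $|E(ZU)|\le Cb$. Now apply (B.9). □

**Proof of Theorem 10.** By Lemma 8 it suffices to prove (i). Since $\Lambda(a)<0$, Jensen's inequality gives $E(aX)>0$. A small positive multiple of $a$ is thus strictly better than the zero portfolio. By Jensen's inequality again, $E(\hat\alpha X)>0$. In particular $\hat\alpha\ne0$. By enlarging $C$ we may assume that $\varepsilon$ is small.

For $\lambda\in[0,1]$, the portfolio $w_\lambda=(1-\lambda)a+\lambda\hat\alpha$ has positive expected return. Hence $t\mapsto\Lambda(tw_\lambda)$ has a unique minimizer $t_\lambda>0$, which is continuous in $\lambda$. The path $\theta^\lambda=t_\lambda w_\lambda$ lies in $K$ and starts at $a$. We claim that

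$$\theta^\lambda\in\mathcal B\quad\Longrightarrow\quad|\theta^\lambda-a|\le Cb. \tag{B.13}$$

Suppose $\theta=\theta^\lambda\in\mathcal B$. Then $\theta$ is balanced. Put $S=\theta X$ and $\Delta=\theta-a$. Let $k>0$ maximize $F(kS)$, choosing $k\theta=\hat\alpha$ if $\lambda=1$. The density $Z$ of Proposition 9 satisfies $E(ZS)=0$ by the first-order condition. Moreover,

$$E(ZaX)\le0. \tag{B.14}$$

For $\lambda=1$, this is the first-order condition in the feasible direction $a$. For $\lambda<1$, concavity and $F(\hat\alpha X)\ge F(kS)$ give $E(Z\hat\alpha X)\ge0$, and (B.14) follows from $E(Zw_\lambda X)=0$.

We first bound $\Delta$ by a constant. Apply (B.14), Cauchy–Schwarz, Proposition 9, and (B.7) at $a$:

$$1\le\big(E(Z(1-aX)^+)\big)^2\le E(Z^2)\,E\big(((1-aX)^+)^2\big)\le Ce^{\Lambda(\theta)-\Lambda(a)}.$$

On the other hand, $\nabla\Lambda(a)\Delta\ge0$. By (B.1), the Hessian of $\Lambda$ is at least $c$ times the identity on the unit ball around $a$. Convexity then gives $\Lambda(\theta)-\Lambda(a)\ge c\min\{|\Delta|^2,|\Delta|\}$. Thus $|\Delta|\le C$.

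The Hessian is therefore uniformly positive on the whole segment from $a$ to $\theta$. Since $\nabla\Lambda(\theta)=-E_\theta(X)$ and $E(Z\Delta X)\ge0$, we obtain

$$c|\Delta|^2\le\Lambda(\theta)-\Lambda(a)\le-\Delta E_\theta(X)\le|\Delta|\,|E(ZX)-E_\theta(X)|. \tag{B.15}$$

Proposition 9 now proves (B.13).

For small $\varepsilon$, the bound $Cb=C\varepsilon\sigma$ is strictly less than the radius $\sqrt\varepsilon\,\sigma$ of $\mathcal B$. The continuous path therefore cannot reach the boundary of $\mathcal B$. Hence $|t_1\hat\alpha-a|\le C\varepsilon|a|$, and normalizing both vectors completes the proof. □

**Proof of Theorem 1.** Apply the preceding proof to $f_\gamma$, with $\lambda=1$. Thus $\hat\alpha_\gamma=\hat k\theta$, where $\theta$ is balanced, $|\Delta|\le C$, and (B.15) holds. Let $S=\theta X$ and $v=\mathrm{Var}_{P_\theta}(S)$.

(i) The bound on the mix is Theorem 10. By (B.7) and $\Lambda(\theta)\ge-H$,

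$$ce^{-H}/\sigma\le P(S\le-1)\le L_\gamma\le E(\ell(aX))\le Ce^{-H}/\sigma.$$

(ii) The functions $e^s\ell(ks)$, $e^s\ell'(ks)$ and $se^s\ell'(ks)$ are linear combinations of

$$g_r(s)=e^s((m-s)^+)^r,\qquad r\in\{q-1,q\},\quad m=-\gamma/k.$$

We have $|\hat g_r(\xi)|=\Gamma(r+1)e^m(1+\xi^2)^{-(r+1)/2}$ with $r>0$. The norms $\|\cdot\|_*$ of the three functions are therefore bounded for $k$ in compact subsets of $(0,\infty)$. Uniformly on such sets, Lemma 6 gives

$$\partial_k^{\,i}E(\ell(kS))=\frac{e^{\Lambda(\theta)}}{\sqrt{2\pi v}}\Big(\partial_k^{\,i}R(k,1/v)+O(\varepsilon/\sigma)\Big),\qquad i=0,1. \tag{B.16}$$

The number $1/v$ lies in a fixed compact subset of $[0,\infty)$. By Lemma 11, the derivative in (B.16) is negative at $k^*(1/v)-C\varepsilon/\sigma$ and positive at $k^*(1/v)+C\varepsilon/\sigma$, for a suitable $C$ and small $\varepsilon$. Convexity gives

$$\hat k=k^*(1/v)+O(\varepsilon/\sigma). \tag{B.17}$$

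In particular, $\hat k$ lies in a fixed compact subset of $(0,\infty)$. For a residual $U$ with $|u|\le1$, Lemma 6 then gives

$$|E(ZU)|=\frac{|E_\theta(Ue^S\ell'(\hat kS))|}{|E_\theta(e^S\ell'(\hat kS))|}\le\frac{C\varepsilon/\sigma}{c/\sigma}\le C\varepsilon.$$

By (B.9) and (B.15),

$$|\Delta|\le C\varepsilon,\qquad 0\le\Lambda(\theta)+H\le C\varepsilon^2\le C\varepsilon/\sigma. \tag{B.18}$$

On bounded sets, the gradient of $\theta_j\mapsto\mathrm{Var}_{P_\theta}(\theta_jX_j)$ has norm at most $C|\theta_j|$. Hence

$$|v-V|\le C\sum_j|\Delta_j|(|a_j|+|\Delta_j|)\le C\varepsilon\sigma.$$

Both $|v/V-1|$ and $|1/v-1/V|$ are thus $O(\varepsilon/\sigma)$. By (B.17) and Lemma 11, $\hat k=k_\gamma(V)+O(\varepsilon/\sigma)$. Together with (B.18), this proves the portfolio estimate. Substitution into (B.16) with $i=0$ gives

$$L_\gamma=\frac{e^{-H}}{\sqrt{2\pi V}}R(k_\gamma(V),1/V)\big(1+O(\varepsilon/\sigma)\big), \tag{B.19}$$

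which is the value estimate. □

**Proof of Corollary 2.** We have $\varepsilon\le CV^{-1/2}$ and $\varepsilon/\sigma\le C/V$. By Lemma 11, replacing $1/V$ by $0$ in $k^*$ and $R$ causes an error $O(1/V)$. Apply Theorem 1(ii) and (B.19). □

**Proof of Corollary 3.** Apply Theorem 1(i) and (2.2) twice, first to $\mathbb R^N$ and then to the ray through $(w,\dots,w)$. In both cases Assumption 1 holds for large $n$, $\varepsilon=n^{-1/2}$, and $V$ and $H$ are positive constant multiples of $n$. The two values of $H$ differ by $nr(w)$. The last assertion follows from the uniqueness of $a_1$. □

**Example 12** (lattice returns). Let $\gamma=-1$. Take $n$ independent assets with values $\pm1$ and upward probability $4/5$, so that $a_j=\ln2$. Let $T$ be their sum. A portfolio is optimal if it maximizes ordinary quadratic utility conditionally on the event that its own payoff is below $1$, because the first-order conditions coincide.

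Let $t=2$ for even $n$ and $t=3$ for odd $n$. Given $T\le t$, the variable $(t-T)/2$ converges, with all moments, to a geometric variable with ratio $1/4$. This follows from the binomial formula and dominated convergence. The conditional mean and variance of $T$ therefore tend to $t-2/3$ and $16/9$.

The conditional quadratic position per asset thus tends to $3/8$ for even $n$ and to $21/65$ for odd $n$. Its reciprocal lies in $(t,t+2)$, so the position is optimal for large $n$. Neither limit equals $\frac12\ln2$. Hence Theorem 1(ii) fails without Assumption 2.

Now let $n$ be even, and add one independent asset with values $\pm1$ and upward probability $3/5$. Given $T\le2$, the quadratic positions tend to $18/49$ in each original asset and $5/49$ in the new one. For large $n$ the payoff is below $1$ exactly on $\{T\le2\}$, so these positions are optimal.

Their ratio tends to $5/18$, whereas the exponential ratio is $\ln(3/2)/\ln4\ne5/18$. The normalized portfolios therefore differ by at least $cn^{-1/2}$. Since $\varepsilon\sim n^{-1/2}$, the order in Theorems 1(i) and 10 is optimal. □

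**Example 13** (positive exponents). In the market of Section 3, take HARA utility $f_\gamma$ with $\gamma\in(0,\infty)$. Its marginal utility is $(1+x/\gamma)^{-\gamma}$ above $-\gamma$, and its value is $-\infty$ below. By symmetry and strict concavity, the optimal payoff is $w_nA_n$, where $A_n$ is the average of the sectors. The vector $w_n$ lies in the compact set $\mathcal C=\{w:wX_1\ge-\gamma\}$.

Put $\mu=E(X_1)$. For $w\in\mathcal C$ and $0<\lambda<1$, the law of large numbers gives $E(f_\gamma(\lambda wA_n))\to f_\gamma(\lambda w\mu)$. Jensen's inequality gives $E(f_\gamma(w_nA_n))\le f_\gamma(w_n\mu)$. Every limit point of $w_n$ therefore maximizes $w\mu$ on $\mathcal C$. The unique maximizer holds only asset A, so the limiting mix is not exponential. □

**Example 14** (losses beyond polynomial growth). Let $0<\rho<1$, $f(0)=0$ and $f'(x)=\exp((x^-)^\rho)$. This utility meets every requirement of $\mathcal D$ except (4.1). Write $f(x)=x-\chi(x^-)$, where $\chi(y)\le ye^{y^\rho}$ and $\ln\chi(y)\sim y^\rho$ as $y\to\infty$.

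Take $n$ independent pairs of independent $\pm1$ assets with means $\mu_i=\tanh a_i$, where $0<a_1<a_2$. The exponential positions are $a_1$ and $a_2$. Write a symmetric optimal payoff as $n^{1/\rho}w_nA_n$, where $A_n$ is the average pair.

Let $I$ be the Cramér rate function of a pair, so that $\partial_iI(x)=\operatorname{artanh}x_i-a_i$. Each of the $(n+1)^2$ values $x$ of $A_n$ has probability between $(n+1)^{-2}e^{-nI(x)}$ and $e^{-nI(x)}$. Put

$$\mathcal J=I^{1/\rho},\qquad \mathcal C=\{w:-wx\le \mathcal J(x)\text{ for all }x\}.$$

If $w\in\mathcal C$, $w\mu>0$ and $0<\lambda<1$, the upper probability bound gives $E(\chi(n^{1/\rho}(\lambda wA_n)^-))\to0$. Conversely, optimality gives $E(\chi(n^{1/\rho}(w_nA_n)^-))\le n^{1/\rho}w_n\mu$. By the lower probability bound, $w_n$ is then bounded and its limit points lie in $\mathcal C$. Hence every limit point $w$ maximizes $w\mu$ on $\mathcal C$.

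By the Hahn–Banach theorem, this maximum equals $\min_{t>0}\mathcal J(-t\mu)/t$. Since $I$ is steep, the minimum is attained at a point $x^*=-t^*\mu$ in $(-1,1)^2$. The linear function $-wx$ supports $\mathcal J$ at $x^*$, so

$$-w=\nabla \mathcal J(x^*),\qquad x^*\nabla I(x^*)=\rho I(x^*).$$

If $w$ were proportional to $(a_1,a_2)$, we would have $x_i^*=-\tanh(sa_i)$ for some $s>0$. The ratio $\tanh(sa_1)/\tanh(sa_2)$ is strictly monotone in $s$, so proportionality of $x^*$ and $\mu$ forces $s=1$. But then $x^*\nabla I(x^*)=2\sum_ia_i\mu_i=I(x^*)$, contradicting $\rho<1$. Thus no limiting mix is exponential. □
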